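# Poisson asymptotic limits for the α-transformation in the analysis of compositional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The α-transformations link the log-ratio geometry of the simplex (α = 0) to its Euclidean geometry (α = 1). Pantazis, Tsagris and Wood chose α by fitting a Dirichlet distribution to the transformed data, and found a Gaussian limit as α → 0. We ask what happens at the other end of the family, and whether the fitted α stays bounded. It need not, even when the log-ratios are exactly normal. For every number of parts $D\ge3$ there is an open set of logistic normal distributions under which the maximum likelihood estimator of α grows in proportion to the sample size $n$. The large-α behaviour of the likelihood is governed by the few observations whose two largest parts are almost tied, and we identify its limit as an explicit functional of a Poisson process. The same limit gives the asymptotic distribution of the number of distant local maxima. These occur with non-vanishing probability even when the model is correct. For a fixed dataset, we show that the direction of the likelihood at large α depends on whether one part is the largest in every observation.

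## 1 Introduction

A composition with $D\ge 2$ parts is a vector $\mathbf x=(x_1,\ldots,x_D)^\top$ of proportions adding to one. We assume that all parts are positive, and write
$$d=D-1,\qquad y_j=\log x_j,\qquad w_j=y_j-D^{-1}\sum_{k=1}^D y_k .$$
Aitchison's approach [1] is to analyse the centred log-ratio vector $\mathbf w$. Its basic model is the logistic normal, under which $\mathbf w$ is Gaussian. A competing approach works with $\mathbf x$ itself. Tsagris et al. [13] joined the two by means of the α-transformation
$$\mathbf u_\alpha(\mathbf x)=\frac{(x_1^\alpha,\ldots,x_D^\alpha)^\top}{\sum_k x_k^\alpha}\tag{1}$$
and the metric $\Delta_\alpha(\mathbf x,\mathbf x')=D|\alpha|^{-1}\|\mathbf u_\alpha(\mathbf x)-\mathbf u_\alpha(\mathbf x')\|$.

Pantazis et al. [10] let the data select the metric. They take $\mathbf u_\alpha(\mathbf x)$ to be Dirichlet$(b_1,\ldots,b_D)$ and estimate α and $\mathbf b$ together by maximum likelihood. They observed that small estimates of α come with large estimates of $\mathbf b$, and explained this by an isotropic logistic normal limit at α = 0.

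The procedure presupposes that the likelihood peaks at some moderate α. This matters because, as α → ∞, the rescaled distance $\alpha\Delta_\alpha(\mathbf x,\mathbf x')$ records only whether $\mathbf x$ and $\mathbf x'$ have the same largest part. Can maximum likelihood select such a degenerate metric? We show that it can, and we find the rate and the limit distribution. In particular, for an open set of logistic normal populations, $|\hat\alpha|$ is of exact order $n$ and the $\hat b_j$ are of exact order $1/n$.

Section 2 places the question among other irregular likelihood problems, and Section 3 sets up the profile likelihood. The results are stated in Section 4 and illustrated in Section 5. Section 6 contains the proofs.

## 2 Limiting models and irregular likelihoods

For the Box–Cox transformation with normal errors, the profile log-likelihood of the power is concave [8]. Likelihood selection of α with Gaussian working models for compositions is developed in [5, 14]. The Dirichlet working model studied here is a subfamily of the shifted-scaled Dirichlet family [9], also called the simplicial generalized beta family [6].

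Families built from powers of gamma variables contain other models as limits. Prentice [11] treated the normal limit of the log-gamma family, and Cheng and Iles [4] showed how such embedded models lead to infinite parameter estimates. When $D=2$, the log-ratio in our model has a rescaled log-$F$ distribution, whose asymmetric Laplace limit is well known [7]. The limiting density (6) below is its direct multivariate version. Our concern is with the behaviour of the sample likelihood near this limit, which to our knowledge has not been studied. The usual theory of misspecified likelihoods [16] does not cover it, since that theory assumes that the best-fitting parameter is finite.

The result closest to ours in spirit is due to Reeds [12]: the number of false local maxima of the Cauchy location likelihood is asymptotically Poisson with mean $1/\pi$. Those maxima are produced by outliers. The maxima found here are produced by near ties, and one of them can be the global maximum.

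## 3 Review of the α-transformed Dirichlet likelihood

Let $P$ be a distribution of compositions, not a point mass, with $E\|\mathbf w\|^3<\infty$. Write $u_j$ for the components of (1), and $b_+=\sum_j b_j$. For $\alpha\ne0$ put $a_j(\alpha)=-E_P\log u_j$ and
$$\ell_P(\alpha,\mathbf b)=d\log|\alpha|+\log\Gamma(b_+)-\sum_j\log\Gamma(b_j)-\sum_j b_ja_j(\alpha).\tag{2}$$
The profile is $\ell_P(\alpha)=\max_{\mathbf b}\ell_P(\alpha,\mathbf b)$. When $P$ is the empirical distribution of $\mathbf x_1,\ldots,\mathbf x_n$, we write $\ell_n$ and $E_n$. Then $n\ell_n(\alpha,\mathbf b)$ is the log-likelihood of [10], up to a term free of the parameters.

Jensen's inequality gives $\sum_je^{-a_j}<1$, so $-\mathbf a$ is interior to the convex support of the Dirichlet sufficient statistic. By the theory of regular exponential families [3], the maximiser $\mathbf b(\alpha)$ exists, depends smoothly on $\mathbf a$, and is the unique solution of
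$$\psi(b_+)-\psi(b_j)=a_j(\alpha),\qquad j=1,\ldots,D,\tag{3}$$
where ψ is the digamma function. At α = 0 we use the isotropic Gaussian fit,
$$\ell_P(0)=-\frac d2\log(2\pi e\sigma^2)-\frac12\log D,\qquad \sigma^2=d^{-1}E\|\mathbf w-E\mathbf w\|^2.\tag{4}$$
This makes $\ell_P$ continuous (Lemma 3). Replacing $\mathbf x$ by its reciprocal composition $\mathbf u_{-1}(\mathbf x)$ reverses the sign of α, so we concentrate on α ≥ 0.

Let $H(\alpha)=-\sum_ju_j\log u_j$ be the Shannon entropy of the transformed composition. Differentiation gives $\alpha a_j'=a_j-E_PH$. Combining this with (3) and $\psi(1+x)=\psi(x)+1/x$, we obtain, at $\mathbf b=\mathbf b(\alpha)$,
$$\alpha\ell_P'(\alpha)=b_+\{E_PH(\alpha)-\Phi(\mathbf b)\},\qquad \Phi(\mathbf b)=\psi(1+b_+)-\sum_j\frac{b_j}{b_+}\psi(1+b_j).\tag{5}$$

Next put $z_j=\max_ky_k-y_j$ and $m_j=E_Pz_j$. If α → ∞ with $\mathbf b=\boldsymbol\lambda/\alpha$, the model density of $(y_1-y_D,\ldots,y_d-y_D)$ tends to
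$$\lambda_+^{-1}\prod_j\lambda_je^{-\lambda_jz_j}.\tag{6}$$
When all $m_j>0$, the best-fitting $\boldsymbol\lambda$ solves
$$\lambda_j^{-1}-\lambda_+^{-1}=m_j,\qquad j=1,\ldots,D.\tag{7}$$
The solution is $\lambda_j=1/(m_j+\tau)$, where τ is the unique positive root of $\sum_j\tau/(m_j+\tau)=1$. We then define
$$\ell_P(\infty)=\sum_j\log\lambda_j-\log\lambda_+-d,\qquad \varphi=\lambda_+-\lambda_+^{-1}\sum_j\lambda_j^2 .\tag{8}$$

Finally, let $0\le g\le g'$ be the second and third smallest of the $z_j$, with $g'=\infty$ if $D=2$. The *gap* $g$ is the log-ratio of the two largest parts. Under (6) its density at zero is φ. Throughout, $\zeta=\pi^2/6$.

## 4 Asymptotic limits as α → ∞

### 4.1 A fixed dataset

In the first result, $m_j$, $\boldsymbol\lambda$ and φ refer to the empirical distribution.

**Proposition 1.** *Suppose that the gaps $g_1,\ldots,g_n$ are positive, and let α → ∞.*

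*(i) If the largest part is not the same in all observations, then*
$$\ell_n(\alpha)\to\ell_n(\infty),\qquad \ell_n'(\alpha)\sim-\zeta\lambda_+\varphi\,\alpha^{-3}<0 .$$

*(ii) Suppose that part $D$ is the largest in all observations and that the gaps are not all equal. Put $g_0=\min_ig_i$ and $\lambda_j^*=1/(m_j-g_0)$ for $j\le d$. Then*
$$\ell_n(\alpha)\to\sum_{j\le d}\log\lambda^*_j-d,\qquad \ell_n'(\alpha)\sim\frac{\log\alpha}{\alpha^2}\sum_{j\le d}\lambda_j^*>0 .$$

*Remark 1.* For data without ties, a maximiser $\hat\alpha\in\mathbb R$ therefore exists whenever no part is always the largest and no part is always the smallest. In case (ii), any peak at finite α is followed by a trough and a second rise.

### 4.2 The Poisson limit

From now on the observations are independent with distribution $P$, and we assume:

**(C)** The log-ratios have a continuous positive density bounded by $Ce^{-c\|\mathbf w\|}$ for some $C,c>0$.

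Every member of the model satisfies (C), as does every non-singular logistic normal distribution. Under (C) all $m_j$ are positive. Integration over the regions where two or three parts nearly coincide gives
$$P(g\le s)=fs+o(s),\qquad P(g'\le s)=O(s^2),\qquad s\downarrow0,\tag{9}$$
for some $0<f<\infty$. The limits below depend on $P$ only through the scale $f$ and the ratio
$$\rho=\varphi/f,$$
which compares the fitted and the true frequency of near ties.

Let $\xi_1<\xi_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and define
$$V_\rho(t)=\frac{\rho}{2t^2}-\frac1{\zeta t}\sum_{i\ge1}\log(1+e^{-t\xi_i}),\qquad t>0.\tag{10}$$
Let $N_\rho$ be the number of local maxima of $V_\rho$.

**Proposition 2.** *Assume (C). For every sufficiently large fixed $A$, the number of local maxima of $\ell_n$ in $(A,\infty)$ converges in distribution to $N_\rho$ as $n\to\infty$. Moreover:*

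*(i) If $\rho\neq1$, then $N_\rho<\infty$ almost surely. The positions of the local maxima, divided by $nf$, converge jointly in distribution to those of $V_\rho$.*

*(ii) Almost surely, $N_\rho\ge1$ if $\rho<1$, and $N_\rho=\infty$ if $\rho=1$.*

*(iii) For every ρ, $\Pr(N_\rho\ge1)\ge1-e^{-0.44/\rho}$, and $\Pr(N_\rho\ge k)>0$ for all $k$.*

*Remark 2.* Thus for every distribution satisfying (C), the probability of a local maximum at α of order $n$ stays bounded away from zero. If the model is correct these maxima are false, because $\ell_P(\infty)$ is less than the value of $\ell_P$ at the true α.

We now turn to the global maximum. Let $\hat\alpha_n^+$ maximise $\ell_n$ over $[0,\infty)$. By Proposition 1(i), it exists almost surely for all large $n$.

**Proposition 3.** *Assume (C).*

*(i) Suppose that $\sup_{\alpha\ge0}\ell_P(\alpha)>\ell_P(\infty)$, as is always the case when $\rho>1$. Then the distance from $\hat\alpha_n^+$ to the compact set of maximisers of $\ell_P$ on $[0,\infty)$ tends to zero almost surely.*

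*(ii) Suppose that*
$$\rho<1\quad\text{and}\quad\ell_P(\alpha)<\ell_P(\infty)\ \text{ for all }0\le\alpha<\infty.\tag{11}$$
*Then $V_\rho$ almost surely has a unique maximiser $T_\rho\in(0,\infty)$, and*
$$\frac{\hat\alpha_n^+}{nf}\xrightarrow{d}T_\rho,\qquad \hat\alpha_n^+\,\mathbf b(\hat\alpha_n^+)\xrightarrow{p}\boldsymbol\lambda .$$

### 4.3 The logistic normal case

Condition (11) can hold when the log-ratios are exactly Gaussian. Fix a set $B$ of $\lceil D/2\rceil$ parts. Let $P_\varepsilon$ be the distribution of the composition with
$$x_j\propto\exp\{W\mathbf 1(j\in B)+\varepsilon Z_j\},\tag{12}$$
where $W,Z_1,\ldots,Z_D$ are independent standard normal variables. The parts form two groups, and ratios within a group vary little when ε is small.

**Proposition 4.** *Let $D\ge3$. There is an open set of non-singular logistic normal distributions, containing $P_\varepsilon$ for all sufficiently small $\varepsilon>0$, on which (11) holds both for $\mathbf x$ and for $\mathbf u_{-1}(\mathbf x)$. For each distribution in this set, the maximum likelihood estimator $(\hat\alpha_n,\hat{\mathbf b})$ over $\alpha\in\mathbb R$ has $|\hat\alpha_n|/n$ and all $n\hat b_j$ bounded away from zero and infinity in probability.*

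Here "open" refers to the mean vector and covariance matrix of the log-ratios.

*Remark 3.* The restriction $D\ge3$ is necessary. For $D=2$, every logistic normal distribution is an α = 0 member of the model, and Proposition 3(i) applies. For $D\geq 3$, only the isotropic ones are.

*Remark 4.* The distribution $P_\varepsilon$ is invariant under $\mathbf u_{-1}$. The two signs of $\hat\alpha_n$ are therefore equally likely, provided any ties are broken symmetrically. Half the time the selected metric compares only the largest parts, and half the time only the smallest.

## 5 Numerical examples

The values below are evaluations of closed formulae.

### 5.1 Three-part logistic normal distributions

Let $D=3$, let $\mathbf w$ be Gaussian with mean zero, and let $\sigma_{jk}$ be the standard deviation of $\log(x_j/x_k)$. Sums below run over the three pairs. The range of three numbers is half the sum of their pairwise distances, so each $m_j$ equals $\sum\sigma_{jk}/(2\sqrt{2\pi})$. Given $y_j=y_k$, the third part is the smallest with probability $1/2$, so $f=\sum\sigma_{jk}^{-1}/\sqrt{2\pi}$. From (4), (7) and (8),
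$$\rho=\frac{16\pi}{3\sum\sigma_{jk}\sum\sigma_{jk}^{-1}},\qquad \ell_P(\infty)-\ell_P(0)=\log\left\{\frac{32\pi^2}{27\sqrt3\,e}\,\frac{\sum\sigma_{jk}^2}{(\sum\sigma_{jk})^2}\right\}.$$

**Table 1.** Values when $\sigma_{13}=\sigma_{23}$.

| $\sigma_{12}/\sigma_{13}$ | 1 | 1/2 | 1/4 | 1/6 | 1/10 |
|---|---|---|---|---|---|
| ρ | 1.862 | 1.676 | 1.241 | 0.967 | 0.665 |
| $\ell_P(\infty)-\ell_P(0)$ | −0.189 | −0.112 | 0.012 | 0.071 | 0.124 |

Already at the ratio 1/6, with probability tending to one, the likelihood has a local maximum at α of order $n$ which is higher than its value at α = 0.

### 5.2 The uniform distribution

Let $D=3$ and let $P$ be uniform on the simplex, so that the model is correct with α = 1. Representing the parts by independent exponential variables gives
$$m_j=\log(8/3),\qquad f=6\int_0^\infty xe^{-2x}(1-e^{-x})\,dx=\frac56 .$$
Hence $\rho=8/\{5\log(8/3)\}\approx1.63$. The limiting probability of a false maximum at large positive α exceeds 0.23.

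## 6 Proofs

The symbols $C$ and $c$ denote positive constants which may change from line to line. Each lemma is stated after the first proof that uses it.

**Proof of Proposition 1.** In case (i), all $m_j$ are positive, and $\alpha E_nH(\alpha)\to0$ by Lemma 2. The assertions follow from Lemma 1.

In case (ii), $m_j>g_0$ and $a_j=\alpha m_j+a_D$ for $j\le d$, where $a_D=E_n\log(1+\sum_{j\le d}e^{-\alpha z_j})$. If ν pairs $(i,j)$ have $z_{ij}=g_0$, then
$$a_D=\frac\nu n e^{-\alpha g_0}\{1+O(e^{-c\alpha})\},\qquad a_D'=-g_0a_D\{1+O(e^{-c\alpha})\}.$$

For $0<s<\min_{j\le d}m_j$, define $\mathbf b$ by $\psi(b_D)=\alpha s$ and $\psi(b_j)=\alpha(s-m_j)$, and put $b_-=\sum_{j\le d}b_j$. The expansions of ψ at zero and infinity give, locally uniformly in $s$,
$$\alpha b_j(m_j-s)=1+O(\alpha^{-1}),\qquad b_D\sim e^{\alpha s},\qquad \psi(b_+)-\psi(b_D)=\frac{b_-}{b_+}\{1+O(e^{-c\alpha})\}.$$
The system (3) reduces to $\psi(b_+)-\psi(b_D)=a_D$. For large α, the left side is the larger at any fixed $s<g_0$ and the smaller at any fixed $s>g_0$. There is therefore a root $s\to g_0$, and by uniqueness it gives $\mathbf b(\alpha)$. Taking logarithms in the equation shows that $g_0-s=\{\log\alpha+O(1)\}/\alpha$.

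Since $b_+a_D=b_-\{1+O(e^{-c\alpha})\}$,
$$\ell_n'(\alpha)=\frac d\alpha-\sum_{j\le d}b_jm_j-b_+a_D'=b_-(g_0-s)+O(\alpha^{-2}).$$
As $\alpha b_j\to\lambda_j^*$, this is the stated asymptotic form. The limit of $\ell_n$ follows from (2) and the three limits
$$\log\frac{\Gamma(b_+)}{\Gamma(b_D)}\to g_0\sum_{j\le d}\lambda_j^*,\qquad \frac{\alpha}{\Gamma(b_j)}\to\lambda_j^*,\qquad \sum_{j\le D}b_ja_j\to\sum_{j\le d}\lambda_j^*m_j. \qquad\square$$

**Lemma 1.** *Fix $\mathbf m\in(0,\infty)^D$. There are smooth functions $\boldsymbol\Lambda,\Psi,\Omega$ on a neighbourhood of $(0,\mathbf m)$ in $\mathbb R\times\mathbb R^D$ with the following property. For any distribution $Q$ and any $\alpha>0$ such that $(1/\alpha,\mathbf a(\alpha)/\alpha)$ lies in the neighbourhood,*
$$\alpha\mathbf b(\alpha)=\boldsymbol\Lambda,\qquad \ell_Q(\alpha)=\Omega,\qquad \alpha^3\ell_Q'(\alpha)=\Lambda_+\{\alpha E_QH(\alpha)-\Psi\},\tag{13}$$
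*where the functions are evaluated at that point. At $(0,\mathbf m(Q))$, their values are the quantities $\boldsymbol\lambda$, $\zeta\varphi$ and $\ell_Q(\infty)$ belonging to $Q$, respectively. Also,*
$$\left|\frac{a_j(\alpha)}\alpha-m_j(Q)\right|\le\frac{\log D}\alpha,\qquad \left|\alpha\frac{\partial}{\partial\alpha}\frac{a_j(\alpha)}\alpha\right|\le\frac{\log D}\alpha.\tag{14}$$

**Proof of Lemma 1.** With $r=1/\alpha$, $\mathbf b=r\boldsymbol\Lambda$ and $\mathbf v=r\mathbf a$, equation (3) becomes
$$\Lambda_j^{-1}-\Lambda_+^{-1}+r\{\psi(1+r\Lambda_+)-\psi(1+r\Lambda_j)\}=v_j .$$
At $r=0$ this is (7). Its Jacobian there is $\lambda_+^{-2}\mathbf 1\mathbf 1^\top-\operatorname{diag}(\lambda_j^{-2})$, which is negative definite by the Cauchy–Schwarz inequality, since $\sum\lambda_j^2<\lambda_+^2$. The implicit function theorem gives $\boldsymbol\Lambda(r,\mathbf v)$.

The function $\Psi=\Phi(r\boldsymbol\Lambda)/r$ extends smoothly across $r=0$, with value $\psi'(1)\varphi=\zeta\varphi$. Put
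$$\Omega=\sum_j\log\Lambda_j-\log\Lambda_++\log\Gamma(1+r\Lambda_+)-\sum_j\log\Gamma(1+r\Lambda_j)-\sum_j\Lambda_jv_j .$$
Then (13) follows from (2) and (5), and (7) gives $\sum\lambda_jm_j=d$. For (14), use $-\log u_j=\alpha z_j+\log\sum_ke^{-\alpha z_k}$ and $\alpha a_j'-a_j=-E_QH$. □

Define
$$h(s)=\log(1+e^{-s})+\frac{s}{1+e^s},$$
the entropy of a two-part composition with log-ratio $s$. On $(0,\infty)$ we have $h'<0$ and $h(s)+|sh'(s)|\le Ce^{-s/2}$. Each term of $h$ integrates to $\pi^2/12$, so $\int_0^\infty h=\zeta$.

**Lemma 2.** *For each composition, $H$ is non-increasing in $\alpha>0$. With $C$ depending only on $D$,*
$$\log(1+e^{-\alpha g})\le H(\alpha)\le Ce^{-\alpha g/2},$$
$$|H(\alpha)-h(\alpha g)|+|\alpha H'(\alpha)-\alpha g\,h'(\alpha g)|\le Ce^{-\alpha g'/2}.$$
*Under (C), $\alpha Ee^{-\alpha g}$ is bounded. Moreover, $\alpha Ee^{-\alpha g'}\to0$ and $\alpha EH(\alpha)\to\zeta f$ as α → ∞.*

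**Proof of Lemma 2.** Put $M_k=\sum_j(\alpha z_j)^ke^{-\alpha z_j}$. Then
$$H=\log M_0+M_1/M_0,\qquad \alpha H'=(M_1/M_0)^2-M_2/M_0\le0 .$$
This gives monotonicity and the lower bound. Both expressions are Lipschitz in $(M_0,M_1,M_2)$, because these variables are bounded and $M_0\ge1$. Deleting all but the two smallest $z_j$ changes each $M_k$ by at most $Ce^{-\alpha g'/2}$ and turns $H$ into $h(\alpha g)$. The other two inequalities follow.

By (9), $P(g\le s)\le Cs$ for all $s$. Dominated convergence gives
$$\alpha Eh(\alpha g)=-\int_0^\infty h'(s)\,\alpha P(g\le s/\alpha)\,ds\to\zeta f .$$
The same formula with $e^{-s}$ in place of $h$, applied to $g$ and to $g'$, gives the two exponential estimates. The limit of $\alpha EH$ follows. □

**Proof of Proposition 2.** Put
$$S(t)=\frac t\zeta\sum_{i\ge1}h(t\xi_i),\qquad\text{so that}\qquad V_\rho'(t)=\frac{S(t)-\rho}{t^3}.$$
Apply Lemma 1 at $\mathbf m=\mathbf m(P)$, with $Q$ the empirical distribution. For $\alpha=nft$, define
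$$S_n(t)=\frac{\alpha E_nH(\alpha)}{\zeta f}=\frac t\zeta\sum_{i=1}^nH_i(nft),\qquad \rho_n(t)=\frac{\Psi}{\zeta f}.$$
Then (13) reads
$$\frac{\partial}{\partial t}\ell_n(nft)=\frac{\zeta\Lambda_+}{n^2f}\,\frac{S_n(t)-\rho_n(t)}{t^3}.\tag{15}$$
Given $\eta>0$, (14) and the law of large numbers show the following for large $A$. With probability tending to one, (15) is valid and $|\rho_n-\rho|\le\eta$ for all $\alpha\ge A$.

*Step 1: α of order $n$.* Fix $0<t_0<t_1$ and put $\xi_{ni}=nfg_i$. By (9), the point process $\{\xi_{ni}\}$ converges to $\{\xi_i\}$ on bounded intervals.

By Lemma 2, replacing $H_i(nft)$ by $h(t\xi_{ni})$ changes $S_n$ in the $C^1[t_0,t_1]$ norm by at most $C\sum_ie^{-nft_0g_i'/2}$. The mean of this bound tends to zero. The points with $\xi_{ni}>M$ contribute at most $Ce^{-t_0M/4}\sum_ie^{-t_0\xi_{ni}/4}$, whose mean is $O(e^{-t_0M/4})$ uniformly in $n$. The same tail bound holds for $S$.

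By (14), $\rho_n\to\rho$ in $C^1[t_0,t_1]$ and $\Lambda_+\to\lambda_+$ uniformly, almost surely. Hence
$$S_n-\rho_n\xrightarrow{d}S-\rho\quad\text{in }C^1[t_0,t_1].\tag{16}$$

*Step 2: larger α.* Let $t_1\ge4$. Outside an event of probability at most $Ct_1^{-1/2}$, all $\xi_{ni}\ge t_1^{-1/2}$. Each function $te^{-t\xi_{ni}/2}$ then decreases on $[t_1,\infty)$, and Lemma 2 gives
$$\sup_{t\ge t_1}S_n(t)\le Ce^{-\sqrt{t_1}/4}\;t_1\sum_ie^{-t_1\xi_{ni}/4}.$$
The mean of $t_1\sum_ie^{-t_1\xi_{ni}/4}$ is bounded in $n$ and $t_1$. Thus $\Pr(\sup_{t\ge t_1}S_n>\rho/2)\to0$ as $t_1\to\infty$, uniformly in $n$. For large $t_1$ and $n$, it follows that $\ell_n'<0$ on $[nft_1,\infty)$ with probability arbitrarily close to one.

*Step 3: smaller α.* Suppose that $\rho\ne1$, and fix $0<\eta<\min(1,|\rho-1|)/6$. By Lemma 2 we may take $A$ so large that $|ES_n-1|\le\eta$ for $\alpha\ge A$. Since $H\le\log D$, we also have $\operatorname{Var}S_n\le C\alpha/n$.

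Apply Chebyshev's inequality at the points $\alpha=A(1+\eta)^k$, up to the first one exceeding $nft_0$, and sum the geometric series. With probability at least $1-Ct_0$, we have $|S_n-1|\le2\eta$ at all these points. Monotonicity of $H$ then gives $|S_n-1|\le5\eta$ throughout $A\le\alpha\le nft_0$. So $\ell_n'$ has the sign of $1-\rho$ on this interval, with probability at least $1-Ct_0-o(1)$.

By (16) and the portmanteau theorem, applied on increasing compact intervals, the bounds of Steps 2 and 3 pass to $S$. Almost surely, therefore, $S<\rho$ for all large $t$. If $\rho\neq1$, then $S-\rho$ also has the sign of $1-\rho$ for all small $t$.

*Step 4: the zeros are simple.* Condition on $\xi_2,\xi_3,\ldots$, so that $\xi_1$ is uniform on $(0,\xi_2)$. The equation $S(t)=\rho$ is equivalent to
$$\xi_1=\chi(t):=t^{-1}h^{-1}\Big(\zeta\rho/t-\sum_{i\ge2}h(t\xi_i)\Big).$$
The function χ is smooth on the open set where the argument of $h^{-1}$ lies in $(0,\log2)$. Since $\partial S/\partial\xi_1\ne0$, a multiple zero of $S-\rho$ forces $\xi_1$ to be a critical value of χ. By Sard's theorem this has probability zero. A zero at a prescribed $t$ also has probability zero.

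The number and positions of the downward zero crossings in $[t_0,t_1]$ are thus almost surely continuous functionals at the limit in (16). Letting $t_0\to0$ and $t_1\to\infty$, and using Steps 2 and 3, proves the convergence for $\rho\ne1$ and assertion (i). The signs of $S-\rho$ at the two ends give $N_\rho\ge1$ for $\rho<1$.

*Step 5: the case ρ = 1.* The $k$th cumulant of $S(t)$ is $t^{k-1}\zeta^{-k}\int_0^\infty h^k$. Hence $\{S(t)-1\}/\sqrt t$ has a non-degenerate centred normal limit as $t\to0$. Its upper limit is therefore at least 1 with positive probability, and its lower limit is at most −1 with positive probability.

Neither event depends on the Poisson points in a bounded interval, since these contribute only $O(t)$ to $S$. By Kolmogorov's zero–one law both events have probability one, so $N_1=\infty$. Applying (16) on increasing compact intervals shows that the number of local maxima of $\ell_n$ in $(A,\infty)$ tends to infinity in probability.

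*Step 6: assertion (iii).* We have $S(2/\xi_1)\ge2h(2)/(\zeta\xi_1)>0.44/\xi_1$. Since $S<\rho$ eventually, $\xi_1<0.44/\rho$ implies $N_\rho\ge1$.

Now fix $k$, an integer $M>\zeta\rho/h(2)$, and a large integer $R$. With positive probability, there are exactly $MR^l$ Poisson points in $[R^l,2R^l]$ for each $l=1,\ldots,k$, and no others in $[0,R^{k+1}]$. On this event $S(R^{-l})>\rho$ for each $l$.

At $t=R^{1/2-l}$, cluster $l'$ contributes at most $Mxh(x)/\zeta$ to $S$, where $x=R^{l'-l+1/2}$. This tends to zero as $R\to\infty$. The points beyond $R^{k+1}$ are independent of the clusters, and their contribution has mean at most $\zeta^{-1}\int_{R^{3/2}}^\infty h$. For large $R$, therefore, with positive probability $S$ crosses ρ downwards in each of the $k$ disjoint intervals $(R^{-l},R^{1/2-l})$. □

**Proof of Proposition 3.** By Lemma 3, $\ell_n\to\ell_P$ uniformly on the compactified half-line $[0,\infty]$, almost surely, and $\ell_P$ is continuous there. This gives the convergence in (i). Lemmas 1 and 2 give $\alpha^3\ell_P'(\alpha)\to\zeta\lambda_+f(1-\rho)$, so the hypothesis of (i) holds when $\rho>1$.

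Assume (11), and take $A$ from Proposition 2. For all large $n$ we have $\max_{[0,A]}\ell_n<\ell_n(\infty)$. By Steps 2 and 3, with probability arbitrarily close to one, $\ell_n$ increases on $[A,nft_0]$ and decreases to $\ell_n(\infty)$ on $[nft_1,\infty)$. Every maximiser then lies in $[nft_0,nft_1]$. Likewise, with probability arbitrarily close to one, $V_\rho$ attains its maximum and does so only in $[t_0,t_1]$. By (15) and (16),
$$n^2\{\ell_n(nft)-\ell_n(nft_0)\}\xrightarrow{d}\frac{\zeta\lambda_+}{f}\{V_\rho(t)-V_\rho(t_0)\}\quad\text{in }C[t_0,t_1].\tag{17}$$

To prove uniqueness, condition again on $\xi_2,\xi_3,\ldots$. The maximum of $V_\rho$ over $[t_0,t_1]$ is increasing in $\xi_1$, and so is differentiable at almost every $\xi_1$. At such a point its derivative equals
$$\frac{\partial V_\rho(t)}{\partial\xi_1}=\frac1{\zeta(1+e^{t\xi_1})}$$
for every maximising $t$. This expression is strictly decreasing in $t$, so there is only one maximiser.

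The continuous mapping theorem applied to (17), followed by $t_0\to0$ and $t_1\to\infty$, gives the limit of $\hat\alpha_n^+/(nf)$. The limit of $\hat\alpha_n^+\mathbf b(\hat\alpha_n^+)$ follows from Lemma 1. □

**Lemma 3.** *Let $Q_k\to Q$ weakly, where $Q$ is not a point mass and $\sup_kE_{Q_k}\|\mathbf w\|^3<\infty$. Let $\alpha_k\to\alpha$ in $[0,\infty]$. If $\alpha=\infty$, suppose also that all $m_j(Q)>0$. Then $\ell_{Q_k}(\alpha_k)\to\ell_Q(\alpha)$.*

**Proof of Lemma 3.** Uniform integrability gives convergence of the $m_j$, of $\sigma^2$ and, for finite positive α, of the $a_j$. This settles $0<\alpha<\infty$, and Lemma 1 settles $\alpha=\infty$. It remains to treat $0<\alpha_k\to0$.

Let $L(\mathbf v)=\log\sum_je^{v_j}$. With expectations under $Q_k$, write $a_j=\delta-\log p_j$, where
$$\delta=EL(\alpha_k\mathbf w)-L(\alpha_kE\mathbf w),\qquad p_j=\exp\{\alpha_kEw_j-L(\alpha_kE\mathbf w)\}.$$
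When $\sum v_j=0$, we have $L(\mathbf v)=\log D+\|\mathbf v\|^2/(2D)+O(\|\mathbf v\|^3)$ uniformly in $\mathbf v$. Hence $\delta/\alpha_k^2\to d\sigma^2/(2D)$ and $p_j\to1/D$.

Put $\mathbf b=N\mathbf q$ with $\sum q_j=1$. Let ω be the remainder in Stirling's formula for $\log\Gamma$, which is positive and decreases to zero. Then (2) equals
$$d\log\alpha_k+\frac d2\log\frac N{2\pi}-N\delta-N\sum_jq_j\log\frac{q_j}{p_j}+\frac12\sum_j\log q_j+\omega(N)-\sum_j\omega(Nq_j).$$
The relative entropy is non-negative, $\sum\log q_j\le-D\log D$, and the terms in ω have a negative sum. Maximising over $N$ therefore gives the upper bound
$$d\log\alpha_k+\frac d2\log\frac d{4\pi e\delta}-\frac D2\log D .$$
The choice $\mathbf q=\mathbf p$, $N=d/(2\delta)$ attains this bound up to $o(1)$, and the bound tends to (4). □

**Proof of Proposition 4.** We first treat the singular distribution $P_0$ in (12), and then perturb it.

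Under $P_0$ we have $E\mathbf w=\mathbf 0$. Hence, for every $j$,
$$m_j=\mu:=(2\pi)^{-1/2},\qquad a_j(\alpha)=\log D+K(\alpha),\qquad K(\alpha):=E\log\Big(D^{-1}\sum_ke^{\alpha w_k}\Big)\ge0 .$$
Thus $\lambda_j=d/(D\mu)$, and by uniqueness the $b_j(\alpha)$ are all equal. Substituting $b_j=d\beta/D$ in (2) and subtracting (8), we find
$$\exp\Big[\frac2d\{\ell_{P_0}(\alpha)-\ell_{P_0}(\infty)\}\Big]=\max_{\beta>0}\ (\mu\alpha\beta)^2e^{2-2\beta K(\alpha)}e^{-2G_D(\beta)},\tag{18}$$
where
$$G_D(\beta)=\beta\log D-d^{-1}\{\log\Gamma(1+d\beta)-D\log\Gamma(1+d\beta/D)\}.$$

Put $x=\beta K(\alpha)$ and $\kappa=(9/8)\log2$. By Lemmas 4 and 5, the expression maximised in (18) is at most
$$\frac{(x^2+2\kappa\beta x)e^{2-2x}}{1+2\beta\log3}\le\frac{1+e\kappa\beta}{1+2\beta\log3}.$$
Here we used $x^2e^{2-2x}\le1$ and $2xe^{2-2x}\le e$. Since $e\kappa<2.12<2.19<2\log3$, the last ratio is less than one and decreases in β. For $\alpha\le A$, the expression in (18) is also at most $(e\mu A\beta)^2$, which controls small β. Using continuity at α = 0, we conclude that
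$$\max_{0\le\alpha\le A}\ell_{P_0}(\alpha)<\ell_{P_0}(\infty)\qquad\text{for every finite }A.\tag{19}$$

Now apply Lemma 1 at $\mathbf m=\mu\mathbf 1$. There are constants $A_0$ and $C_0$ such that (13) holds with $\Psi\le C_0$ whenever $\alpha\ge A_0$ and $\mathbf m(Q)$ is close enough to $\mu\mathbf 1$. For such $Q$ we also have $\zeta\varphi(Q)\le C_0$.

Let $0<\varepsilon\le1$, and consider the event that $1\le W\le2$ and all $|Z_j|\le1/2$. Since $|B|\ge2$, the two largest parts belong to $B$ on this event. The gap is then ε times the difference between the two largest $Z_j$ with $j\in B$. Let $\mathcal K_\varepsilon$ be the compact set of values taken by $\mathbf w$ on the event. It follows that
$$P_\varepsilon(\mathbf w\in\mathcal K_\varepsilon,\ g\le s)\ge c\min(1,s/\varepsilon),\qquad s>0,$$
with $c$ depending only on $D$.

Every logistic normal $Q$ sufficiently close to $P_\varepsilon$ has a density at least half that of $P_\varepsilon$ on $\mathcal K_\varepsilon$. For such $Q$, Lemma 2 gives
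$$\alpha E_QH(\alpha)\ge\alpha\log(1+e^{-1})\,Q(g\le1/\alpha)\ge c_0\min(\alpha,1/\varepsilon),$$
where $c_0$ depends only on $D$.

Fix $A\ge A_0$ with $c_0A>C_0$. Take $\varepsilon\le1/A$ small, and $Q$ close to $P_\varepsilon$. By (13), $\ell_Q$ is strictly increasing on $[A,\infty)$. Letting α → ∞ in the last display gives $\zeta f(Q)\ge c_0A>\zeta\varphi(Q)$, so $\rho<1$. By (19) and Lemma 3, we also have $\max_{[0,A]}\ell_Q<\ell_Q(\infty)$ once ε is small enough and $Q$ is close enough to $P_\varepsilon$. This proves (11) on a neighbourhood of $P_\varepsilon$.

Since $\mathbf u_{-1}$ preserves $P_\varepsilon$, we may intersect this neighbourhood with its image under $\mathbf u_{-1}$. Proposition 3(ii) then applies on both half-lines. The overall maximiser is a maximiser on one of them, and the conclusion follows. □

**Lemma 4.** *For $D\ge3$ and $\alpha>0$, we have $(\mu\alpha)^2\le K(\alpha)^2+2\kappa K(\alpha)$.*

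**Proof of Lemma 4.** Put $p=|B|/D$ and $\theta=4p(1-p)$, so that $8/9\le\theta\le1$. Averaging over the sign of $W$ gives
$$K(\alpha)=E\log(pe^{\alpha W}+1-p)=\tfrac12E\log\{1+\theta\sinh^2(\alpha W/2)\}.$$
We claim that
$$\tfrac12\log(1+\theta\sinh^2x)\ge\theta^{-1}\log\cosh(\theta x).\tag{20}$$
Both sides are even and vanish at zero. With $T=\tanh x$ and $\eta=1-\theta$, the derivative of the left side is $F=\theta T/(1-\eta T^2)$, and
$$(\operatorname{artanh}F)'=\frac{F'}{1-F^2}=\theta\,\frac{1+\eta T^2}{1-\eta^2T^2}\ge\theta .$$
Thus $F\ge\tanh(\theta x)$ for $x\ge0$, which proves (20).

Let $U$ be a standard logistic variable independent of $W$. Direct integration gives $E|s+U|=2\log\{2\cosh(s/2)\}$. The logistic distribution is a scale mixture of normals [2]: we may write $U=RZ$, with $R>0$ independent of a standard normal $Z$. Then $\mu ER=\frac12E|U|=\log2$. By (20) and Jensen's inequality,
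$$\theta K(\alpha)+\log2\ge\tfrac12E|\theta\alpha W+U|=\mu E\sqrt{\theta^2\alpha^2+R^2}\ge\sqrt{(\theta\mu\alpha)^2+(\log2)^2}.$$
Square both sides and use $\theta^{-1}\log2\le\kappa$. □

**Lemma 5.** *For $D\ge3$ and $\beta\ge0$, we have $e^{2G_D(\beta)}\ge1+2\beta\log3$.*

**Proof of Lemma 5.** We first reduce to $D=3$. Treat $D$ as real, and put $b=(1-1/D)\beta$ and $J(x)=x^2\psi'(x)-x$. We have $G_D(0)=0$ and
$$G_D'(\beta)=\log D-\psi(1+Db)+\psi(1+b),\qquad \frac{\partial}{\partial D}G_D'(\beta)=\frac{\beta\{J(b)-J(Db)\}}{(Db)^2}.$$
Now $\psi'(x)=\int_0^\infty e^{-xt}q(t)\,dt$, where $q(t)=t/2+(t/2)\coth(t/2)$ is convex. Two integrations by parts give $J(x)=\frac12+\int_0^\infty e^{-xt}q''(t)\,dt$. So $J$ is decreasing, and $G_D\ge G_3$.

For $D=3$ we use a device of Watson [15]. With $b=2\beta/3$, the triplication formula gives
$$e^{2G_3(\beta)}=\frac{3^{3b}\Gamma(1+b)^3}{\Gamma(1+3b)}=\frac{2\pi}{\sqrt3}\,\frac{\Gamma(b+1)^2}{\Gamma(b+\frac13)\Gamma(b+\frac23)} .$$
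By Gauss's summation theorem, for $b>0$ the last ratio of gamma functions equals
$$b\;{}_2F_1\big(-\tfrac13,-\tfrac23;b;1\big)=b+\sum_{k\ge1}\frac{(-\frac13)_k(-\frac23)_k}{k!\,(b+1)_{k-1}},$$
where $(\cdot)_k$ is the rising factorial. Every numerator is positive, and every $1/(b+1)_{k-1}$ is convex in $b$. Hence $e^{2G_3}$ is convex. It therefore lies above its tangent at β = 0, which is $1+2\beta\log3$. □

## 7 Discussion and Conclusions

The two ends of the α-transformed Dirichlet family behave very differently. Near α = 0 the Dirichlet parameters are large and the limit is Gaussian [10]. For α of order $n$ they are of order $1/n$, and the likelihood has the Poisson limit (10). The Gaussian limit is isotropic, so data whose parts move in tight groups can be fitted better at the far end, even when their log-ratios are exactly normal. A large $|\hat\alpha|$ from this model is therefore not, in itself, evidence against the log-ratio transformation.

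Under (11), the total log-likelihood at the maximum exceeds its values on any fixed interval $[0,A]$ by an amount of order $n$. By (17), however, it varies only by $O_p(1/n)$ among values of α of order $n$. In computation the phenomenon should thus appear as a long plateau, and the false maxima of Proposition 2 are equally shallow. The height of the plateau can be found from Proposition 1 with at most one scalar root search, and compared with any peak found on a grid.

We have not determined the exact set of logistic normal distributions satisfying (11), nor the behaviour of the global maximiser in the boundary cases left out of Proposition 3. Data containing zeros or exact ties also require separate treatment.
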